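# WHITE-BOX SHAPLEY ATTRIBUTION NEEDS EVERY EQUILIBRIUM SOLVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an implicit graph neural network a coalition value costs a nonlinear solve, while derivatives at a solved equilibrium cost only linear algebra. We ask whether an algorithm that knows the weights can use such cheap operations to avoid any of the solves behind an exact Shapley value. We answer this for almost every contractive network with SiLU, sigmoid or tanh activation, on any connected graph whose masked inputs color refinement tells apart. Each nonempty coalition has an explicit size, and a list of solves can produce a Shapley value if and only if these sizes can be packed into it. With $g$ groups, invertible propagation and little symmetry, the count is exactly $2^g-1$. The bound uses no complexity assumption. It allows arbitrary precomputation on the weights and charges nothing for derivatives, feed-forward layers or solves of at most half the size. It also applies to any fixed program whose constants can be tuned to reach every accuracy.

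## 1 INTRODUCTION

The Shapley value of an input group is a linear combination of all $2^g$ coalition values (Shapley, 1953). For an implicit network (Bai et al., 2019; Gu et al., 2020) each of these values comes from its own equilibrium. Anonymous (2026) observes that a solved equilibrium offers more than its value, since one linear solve returns the gradient of the model's mask extension, and uses the gradients at the empty and full masks to improve a regression estimate.

At $g=8$ the possible savings look large. Enumeration takes 255 solves once the empty coalition is precomputed. If the mask extension were multilinear, four gradients would give the exact answer, by Gaussian quadrature in the formula of Owen (1972). The actual extension is analytic, so its derivatives at one endpoint determine the whole game. Moreover, an algorithm that differentiates the model already holds its weights. It lacks no information, so query lower bounds do not apply to it.

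**Problem.** *When the weights are known and all derivatives are free, how many equilibrium solves does an exact Shapley value require?*

The algorithm may solve at fractional masks, with altered weights or on other graphs. We show that this freedom does not help.

### 1.1 Our Results

Theorem 1 concerns the equilibria as functions of the input. Each nonempty coalition $S$ has a size $nr_S$, where $n$ is the number of channels and $r_S$ is a rank obtained from color refinement. Whatever has been computed before, a step that makes the equilibrium of $S$ available must add $nr_S$ to the transcendence degree at once. These costs add over coalitions, and the values of all remaining coalitions stay algebraically independent.

Theorem 2 turns programs into towers of differential fields. A solve with $k$ unknowns adds at most $k$ to the transcendence degree, even in the limit of diverging constants.

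Theorem 3 combines them into matching upper and lower bounds for every linear functional of the game. If each $r_S$ exceeds half the number of nodes, the required number of solves is the number of nonempty coalitions in the functional's formula. One Shapley value then costs $2^g-1$ solves, while all the model's endpoint sensitivities together need only one.

### 1.2 Related Work

Unconditional lower bounds for exact attribution concern methods that see only coalition values. Arbitrary games require all of them (see Fried, 2026), and Uribarri & Matakos (2026) find the leading-order count for games of bounded interaction order. Those proofs hide a second game from the algorithm, which is impossible when the weights are known. For known models, Van den Broeck et al. (2022) prove #P-hardness, already for logistic regression. That is a worst-case statement about running time. Ours counts a different resource, determines it exactly and holds for almost every individual network. We know of no earlier white-box bound on equilibrium solves.

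Model access can save exponentially in other architectures, through bounded receptive fields (Muschalik et al., 2025) or networks designed to expose their Shapley values (Chen et al., 2023). Amortized explainers learn the attribution as a function of the input (Jethani et al., 2022), and Corollary 1 bounds their size.

Our main tool is the method of differential forms of Ax (1971) and Rosenlicht (1976). Rosenlicht (1969) showed that certain transcendental equations have no explicit solution. Extensions that cannot be assembled from smaller ones are familiar from the Painlevé equations (Nishioka, 1988; Nagloo & Pillay, 2014) and from exponential fields (Kirby, 2009; 2013). Freitag (2021) uses this property to exclude Pfaffian representations. Our contribution is to establish it jointly for all the coalition equilibria of a network, with their exact sizes.

Transcendence-degree bounds and limits of programs are standard in algebraic complexity (Bürgisser et al., 1997). Color refinement governs the expressivity of graph networks (Morris et al., 2019), which Kojelis & Lutz (2026) connect to Schanuel's conjecture. We use no conjecture.

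## 2 Equilibrium Solves in Coalition Games

### 2.1 Implicit Networks Along a Segment

Let $N=[g]$ index the groups. The graph has $m$ nodes and a nonnegative propagation matrix $A$. It is *connected*, meaning that each entry is positive in some power $A^k$ with $k\ge1$. The masked feature matrix $X(\theta)\in\mathbb R^{m\times d}$ is affine in the mask $\theta\in\mathbb R^g$. This covers node groups, feature groups and any fixed baseline, and $m=1$ gives a dense equilibrium model.

The preactivations $Z\in\mathbb R^{m\times n}$ and the mask extension $f$ are defined by

$$Z=A\,\sigma(Z)\,\Theta+X(\theta)U+\mathbf 1b^\top,\qquad f(\theta)=\pi^\top\sigma(Z)\,h+h_0. \tag{1}$$

The readout is fixed, with a nonzero pooling vector $\pi\ge0$ and a nonzero head $h$. The activation acts entrywise and has the form

$$\sigma(z)=z\,P(e^z)+Q(e^z), \tag{2}$$

where $P,Q$ are real rational functions, bounded on $(0,\infty)$ and not both constant. Examples are sigmoid, tanh, Mish and the SiLU used by Anonymous (2026).

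Let $\kappa$ be the larger of $\sup_{\mathbb R}|\sigma'|$ and $\sup_{(0,\infty)}|P|$. The weights $p=(\Theta,U,b)$ range over the open convex set

$$\mathcal W=\{p:\ \kappa\|A\|_2\|\Theta\|_2<1\}.$$

There Equation (1) is a contraction, so its solution is unique and analytic in $(p,\theta)$.

A program with no input could simply store its answer. We give it a single real input $t$ and ask about the game

$$v_t(S)=f(t\mathbf 1_S),$$

which explains the point a fraction $t$ of the way from the baseline to the observed features. Our lower bounds hold on every interval of $t$. They therefore apply to any program that handles a neighborhood of the observed feature matrix.

### 2.2 The Size of a Coalition

Label each pair $(S,u)$ of a coalition and a node by the function $t\mapsto X(t\mathbf 1_S)_u$. A partition of these pairs is *equitable* if, for each class $C$, the sum of $A_{uu'}$ over the nodes $u'$ with $(S,u')\in C$ depends only on the class of $(S,u)$. Color refinement computes the coarsest equitable partition on whose classes the labels are constant. Its classes are the *colors*.

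**Standing assumption.** No color occurs under two different coalitions.

By equitability and connectivity, two coalitions that share one color share all their colors, and hence have the same set of labels. The assumption thus holds whenever distinct coalitions have distinct sets of labels. For node or feature groups it suffices that the entries of $X(\mathbf 1)-X(0)$ be nonzero and distinct.

Let $m_S$ be the number of colors of $S$. Let $A_S\in\mathbb R^{m_S\times m_S}$ represent $A$ on the vectors that are constant on these colors. It is again nonnegative and connected. Fixed-point iteration preserves constancy on colors, so Equation (1) at $\theta=t\mathbf 1_S$ reduces to

$$Z_S=A_S\,\sigma(Z_S)\,\Theta+\Xi_S,\qquad Z_S\in\mathbb R^{m_S\times n}, \tag{3}$$

where the drive $\Xi_S$ is affine in $t$.

**Definition 1.** A subspace is *rational* if it is spanned by integer vectors. Let $\Lambda_S$ be the smallest rational subspace containing the range of $A_S$, and put $r_S=\dim\Lambda_S$. The *size* of $S$ is $nr_S$.

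Since $r_S\ge\operatorname{rank}A_S$,

$$\max\{1,\ m_S-\dim\ker A\}\le r_S\le m_S. \tag{4}$$

In particular, if $A$ is invertible and color refinement separates the nodes of the unlabeled graph, every coalition has the full size $mn$.

### 2.3 White-Box Programs

We describe every operation as solving a system of equations and record the number of unknowns.

**Definition 2.** A *branch* with step sizes $k_1,\dots,k_K$ is a list of real rational maps $G_1,\dots,G_K$, where $G_j$ has $k_j$ components. A *run* at input $t$, with a vector $c$ of real constants, is a sequence of vectors $z^j\in\mathbb R^{k_j}$ in which $z^j$ is a zero of

$$z\mapsto G_j\big(t,c,z^1,e^{z^1},\dots,z^{j-1},e^{z^{j-1}},z,e^z\big)$$

with nonzero denominators and nonsingular Jacobian. Its *output* is the last coordinate of $z^K$.

A *program* is a finite set of branches. It *approximates* a function $\psi$ on an open interval $I$ if, for every $\varepsilon>0$, there is a $c$ such that at each $t\in I$ some run has output within $\varepsilon$ of $\psi(t)$.

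Exact computation is a special case. The choice of branch is unrestricted, which accounts for comparisons and adaptivity. The constants may hold the weights and anything precomputed from them, including the equilibrium of the empty coalition.

Steps of size one evaluate rational functions, simple roots of polynomials, exponentials and logarithms. They suffice for linear systems of any dimension and for feed-forward layers with attention, normalization and the activations above. By implicit differentiation they also supply derivatives of every order at any equilibrium already found. Solving Equation (1), at any mask and with any contractive weights, is one step of size $mn$.

## 3 Equilibria Modulo Earlier Computation

What a program knows at a given moment is a field of functions of $t$. Since derivatives are free, this field is closed under differentiation.

Fix $t_0\in\mathbb R$. A *Hardy field* at $t_0$ is a field of germs of real functions on intervals $(t_0,t_1)$ that is closed under differentiation. Let $\mathcal F$ be one containing $\mathbb R(t)$ and the entries of every $E_S=e^{Z_S}$. A *state* is a subfield $L\subseteq\mathcal F$ that contains $\mathbb R(t)$ and is closed under differentiation.

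Call $S$ *solved over* $L$ if the entries of $E_S$ are algebraic over $L$. Given $E_S$, Equation (3) is an invertible linear system in $Z_S$, by Equation (2). So $Z_S$ and $v_t(S)$ are rational in $(t,E_S)$, and they are algebraic over $L$ whenever $S$ is solved.

**Theorem 1** (Equilibria are indivisible). *There is a null set $\mathcal N\subset\mathcal W$ such that the following hold for every $p\in\mathcal W\setminus\mathcal N$, every $t_0$ and $\mathcal F$ as above, and all states $L\subseteq L'$.*

*(i) No nonempty coalition is solved over $\mathbb R(t)$.*

*(ii) The values $v_t(S)$ of the coalitions not solved over $L$ are algebraically independent over $L$.*

*(iii) The coalitions solved over $L'$ but not over $L$ have total size at most $\operatorname{trdeg}(L'/L)$.*

In words, a coalition costs its whole size in one step, regardless of what was computed earlier. Appendices A and B give the proof. The directions in which the equilibria can vary over $L$ form a rational subspace, and the linearized equilibrium equation preserves it. Connectivity then forces this subspace either to vanish on a coalition's coordinates or to contain $nr_S$ dimensions supported on them.

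## 4 From Programs to Solve Counts

### 4.1 Limits of Tuned Programs

A function that a program approximates need not be computed by any choice of its constants. Difference quotients are the simplest example. Such limits nevertheless obey the same constraints as exact runs.

Call a function *definable* if its graph is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. The equilibria are definable, being unique solutions of Equation (3). The definable germs at $t_0$ form a Hardy field $\mathcal H$.

**Theorem 2** (Towers from approximation). *Suppose a program approximates a definable function $\psi$ on $I$, and let $t_0\in I$. Then for one of its branches, with step sizes $k_1,\dots,k_K$, there are states*

$$\mathbb R(t)=L_0\subseteq L_1\subseteq\dots\subseteq L_K\subseteq\mathcal H$$

*with $\operatorname{trdeg}(L_j/L_{j-1})\le k_j$ and $\psi\in L_K$.*

*Proof sketch.* Choose the runs definably in the input and the accuracy. The first $j$ steps generate a field of functions of both, and $L_j$ consists of their finite limits as the error tends to zero. Taking limits commutes with differentiation and cannot increase transcendence degree. Appendix C gives the full proof. □

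### 4.2 The Number of Solves

Consider a target $\psi(t)=\sum_S\beta_S\,v_t(S)$ with real coefficients, and call $S$ *needed* if $S\ne\varnothing$ and $\beta_S\ne0$. A list $k_1,\dots,k_K$ *fits* $\psi$ if the needed coalitions can be divided into possibly empty classes $\mathcal C_1,\dots,\mathcal C_K$ with

$$\sum_{S\in\mathcal C_j}n\,r_S\le k_j\qquad\text{for every }j.$$

**Theorem 3** (Solve complexity of linear attributions). *Let $p\in\mathcal W\setminus\mathcal N$.*

*(i) If a program approximates $\psi$ on some open interval, then the step sizes of one of its branches fit $\psi$.*

*(ii) If a list fits $\psi$, then one branch with these step sizes, together with further steps of size one, computes $\psi(t)$ exactly for all $t$.*

*(iii) With its constants fixed, a branch whose step sizes do not fit $\psi$ returns $\psi(t)$ at only finitely many $t$.*

Appendix C proves the theorem. Part (iii) covers algorithms with loops, which have countably many branches and so obey the bound at all but countably many inputs.

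**Corollary 1.** *Let $n\ge2$ and $p\in\mathcal W\setminus\mathcal N$. Call a step of size between $2$ and $mn$ a solve, and in parts (i) and (ii) allow no larger steps.*

*(i) If $r_S>m/2$ for every nonempty $S$, the least number of solves that computes or approximates $\psi$ is the number of needed coalitions. For one Shapley value it is $2^g-1$. This remains true when solves of size at most $mn/2$ are free.*

*(ii) On every connected graph, one Shapley value takes at least $(2^g-1)/m$ solves.*

*(iii) Suppose an explainer network consists of feed-forward layers as in Section 2.3 and contractive implicit layers with activations of the form (2). If its implicit layers have fewer than $n\sum_{S\ne\varnothing}r_S$ units in total, then its uniform error on any interval, for any one Shapley value, has a positive lower bound over all choices of its weights.*

*Proof.* Every coalition has a nonzero coefficient in each Shapley value, and no coalition fits in a step of size one. In (i), a solve has room for at most one coalition, and a solve of size at most $mn/2$ has room for none. Enumeration attains the count. For (ii) and (iii), sum the inequalities that define fitting. □

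The two kinds of endpoint data in Anonymous (2026) thus have different costs. The model's values and gradients at both endpoints need one solve. The game's own endpoint scalar,

$$D(v)=v(N)-v(\varnothing)-\tfrac12\sum_i\big(v(\{i\})-v(\varnothing)+v(N)-v(N\setminus\{i\})\big),$$

needs exactly $2g+1$ solves in the setting of part (i), for $g\ge3$.

## 5 Discussion

Endpoint sensitivities can improve an estimate, but neither they nor any higher derivatives remove a solve from the exact computation. Theorem 1 extends this to operations outside Definition 2. An antiderivative in $t$, for example, adds at most one to the transcendence degree. If integration were free, Integrated Gradients (Sundararajan et al., 2017), which equals $\int_0^t\nabla f(s\mathbf 1)\,ds$, would take one solve, and the count for the exact Shapley value would not change.

The results count exact solves and give no lower bound on running time at a prescribed accuracy. The error floor depends on the program, and we do not estimate it. It cannot be uniform over programs, since longer and longer unrolled iterations converge using only steps of size one. Some weights must also be excluded, because a triangular $\Theta$ splits each solve by channel. ReLU is not covered, as its equilibria are piecewise rational.

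## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendix A states the algebraic results we import and derives Lemma A.1. Appendix B proves Theorem 1. Appendix C states the facts we use about definable functions and proves Theorems 2 and 3.

## REFERENCES

Anonymous. Endpoint sensitivities guide limited-query Shapley regression. Submitted to ICLR 2027, 2026.

James Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93(2):252–268, 1971.

Shaojie Bai, J. Zico Kolter, and Vladlen Koltun. Deep equilibrium models. In *NeurIPS*, 2019.

Peter Bürgisser, Michael Clausen, and M. Amin Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

Lu Chen, Siyu Lou, Keyan Zhang, Jin Huang, and Quanshi Zhang. HarsanyiNet: Computing accurate Shapley values in a single forward propagation. In *ICML*, 2023.

James Freitag. Not Pfaffian. Preprint, 2021.

Matthew Fried. What multichoice values cannot see: The information content of anonymous values for games with graded participation, 2026. arXiv:2608.01527.

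Fangda Gu, Heng Chang, Wenwu Zhu, Somayeh Sojoudi, and Laurent El Ghaoui. Implicit graph neural networks. In *NeurIPS*, 2020.

Neil Jethani, Mukund Sudarshan, Ian Covert, Su-In Lee, and Rajesh Ranganath. FastSHAP: Real-time Shapley value estimation. In *ICLR*, 2022.

Jonathan Kirby. The theory of the exponential differential equations of semiabelian varieties. *Selecta Mathematica*, 15:445–486, 2009.

Jonathan Kirby. Finitely presented exponential fields. *Algebra & Number Theory*, 7(4):943–980, 2013.

Daumantas Kojelis and Carsten Lutz. Constant-depth rational-weight GNNs and their connection to Schanuel's conjecture, 2026. arXiv:2610.16993.

Christopher Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 2019.

Maximilian Muschalik et al. Exact computation of any-order Shapley interactions for graph neural networks. In *ICLR*, 2025.

Joel Nagloo and Anand Pillay. On the algebraic independence of generic Painlevé transcendents. *Compositio Mathematica*, 150:668–678, 2014.

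Keiji Nishioka. A note on the transcendency of Painlevé's first transcendent. *Nagoya Mathematical Journal*, 109:63–67, 1988.

Guillermo Owen. Multilinear extensions of games. *Management Science*, 18(5):64–79, 1972.

Maxwell Rosenlicht. On the explicit solvability of certain transcendental equations. *Publications Mathématiques de l'IHÉS*, 36:15–22, 1969.

Maxwell Rosenlicht. On Liouville's theory of elementary functions. *Pacific Journal of Mathematics*, 65(2):485–492, 1976.

Lloyd S. Shapley. A value for n-person games. In *Contributions to the Theory of Games II*. Princeton University Press, 1953.

Mukund Sundararajan, Ankur Taly, and Qiqi Yan. Axiomatic attribution for deep networks. In *ICML*, 2017.

Gonzalo Uribarri and Antonis Matakos. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP, 2026. arXiv:2612.00325.

Guy Van den Broeck, Anton Lykov, Maximilian Schleich, and Dan Suciu. On the tractability of SHAP explanations. *Journal of Artificial Intelligence Research*, 74:851–886, 2022.

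Lou van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

Alex J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9(4):1051–1094, 1996.

## A Exponentials over a Differential Field

Let $L\subseteq\mathcal F$ be fields of characteristic zero, and let $d:\mathcal F\to\Omega_{\mathcal F/L}$ be the universal $L$-linear derivation. Linear functionals on $\Omega_{\mathcal F/L}$ correspond to derivations of $\mathcal F$ that vanish on $L$. We use three facts from Rosenlicht (1976), who builds on Ax (1971).

**(F1)** Elements of $\mathcal F$ are algebraically independent over $L$ if and only if their differentials are linearly independent over $\mathcal F$.

**(F2)** A derivation $\partial$ of $\mathcal F$ with $\partial L\subseteq L$ induces an additive map $\partial^1$ on $\Omega_{\mathcal F/L}$ with $\partial^1(x\,dy)=(\partial x)\,dy+x\,d(\partial y)$.

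**(F3)** If $c_1,\dots,c_k\in L$ are linearly independent over $\mathbb Q$ and $\sum_ic_i\,du_i/u_i+dy=0$, then $u_1,\dots,u_k$ and $y$ are algebraic over $L$.

We also use Liouville's classical theorem that the exponential of a nonconstant algebraic function is transcendental. The next lemma is Ax's argument, applied to functions that are rational in their own exponentials.

**Lemma A.1.** *Let $\mathcal F$ carry derivations whose common constants are $\mathbb R$, and let $L\supseteq\mathbb R$ be a subfield closed under them. Let $z\in\mathcal F^k$ and $E\in(\mathcal F^\times)^k$ satisfy $\partial E_l=E_l\,\partial z_l$ for each of the derivations, and suppose every $z_l$ lies in $L(E)$. Let $R$ be the real span of the integer vectors $q$ for which $E^q=\prod_lE_l^{q_l}$ is algebraic over $L$, and put $T=R^\perp$. Then:*

*(a) $\operatorname{trdeg}(L(E)/L)=\dim T$.*

*(b) For every $q\in R$, the element $q\cdot z$ is algebraic over $L$.*

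*(c) For every $\alpha\in T$, some derivation $\xi$ of $\mathcal F$ vanishes on $L$ and has $\xi E_l=\alpha_lE_l$ for all $l$.*

*Proof.* By (F1) the forms $\eta_l=dE_l/E_l$ span a space of dimension $\tau=\operatorname{trdeg}(L(E)/L)$. Since $q\cdot\eta=0$ for $q\in R$, we have $\dim R\le k-\tau$.

The forms $\omega_l=\eta_l-dz_l$ lie in the same space, because $z_l\in L(E)$. Their space of relations,

$$\mathcal R=\{x\in\mathcal F^k:\ x\cdot\omega=0\},$$

therefore has dimension at least $k-\tau$.

By (F2), $\partial^1\omega_l=d(\partial E_l/E_l-\partial z_l)=0$, so $\mathcal R$ is closed under coordinatewise differentiation. The derivative of a vector in the reduced echelon basis of $\mathcal R$ lies in $\mathcal R$ and vanishes at every pivot, so it is zero. That basis therefore consists of real vectors.

Write one of them as $x=\sum_ic_iq_i$, with integer vectors $q_i$ and real numbers $c_i$ that are linearly independent over $\mathbb Q$. Then

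$$\sum_ic_i\,\frac{dE^{q_i}}{E^{q_i}}-d(x\cdot z)=0,$$

and (F3) gives $q_i\in R$ for every $i$. Hence $\mathcal R\subseteq R\otimes\mathcal F$. Comparing dimensions gives equality and $\dim R=k-\tau$, which is (a).

For $q\in R$ both $q\cdot\omega$ and $q\cdot\eta$ now vanish, so $d(q\cdot z)=0$, which is (b). Finally, by (a) the relations among the $\eta_l$ are exactly $R\otimes\mathcal F$. For $\alpha\in T$ the assignment $\eta_l\mapsto\alpha_l$ thus extends to a linear functional on $\Omega_{\mathcal F/L}$, which is (c). □

## B Indivisibility of the Equilibria

### B.1 The Linearized Equation

Stack Equation (3) over the nonempty coalitions, and write $\bar A$ for the block-diagonal matrix of the $A_S$. The entries of the stacked matrices $Z$ and $\Xi$ are indexed by a color $C$ and a channel $j$. Put

$$\Gamma(z,E)=E\big(zP'(E)+Q'(E)\big).$$

For an arbitrary entrywise positive matrix $E$, define a matrix $\widehat Z$ and a linear operator $\widehat J$ by

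$$\widehat Z=\bar A\big(P(E)\odot\widehat Z+Q(E)\big)\Theta+\Xi, \tag{B.1}$$

$$\widehat J\alpha=\bar A\big(P(E)\odot\widehat J\alpha+\Gamma(\widehat Z,E)\odot\alpha\big)\Theta, \tag{B.2}$$

where $\odot$ is the entrywise product. Lifted from colors to nodes, both linear systems are contractions for $p\in\mathcal W$. So $\widehat Z$ and $\widehat J$ are well-defined rational functions of $(p,t,E)$. At $E=e^Z$ we have $\widehat Z=Z$, and we write $J(p,t)$ for the value of $\widehat J$ there. It is analytic on $\mathcal W\times\mathbb R$.

Fix $b_0\in\mathbb R$ with $\Gamma(b_0,e^{b_0})\ne0$. It exists because $z$ is not a rational function of $e^z$ and $P',Q'$ are not both zero. Then $\gamma=b_0P+Q$ and $\Gamma(b_0,\cdot)$ are nonconstant rational functions without a pole at zero. At $U=0$ and $b=b_0\mathbf 1$, with $E$ held fixed,

$$\begin{aligned}\widehat Z&=b_0\mathbf 1\mathbf 1^\top+\bar A\,\gamma(E)\,\Theta+O(\|\Theta\|^2),\\ \widehat J\alpha&=\bar A\big(\Gamma(b_0,E)\odot\alpha\big)\Theta+O(\|\Theta\|^2).\end{aligned} \tag{B.3}$$

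### B.2 Invariant Subspaces

Let $T_S$ be the space of matrices supported on the block of $S$ whose columns lie in $\Lambda_S$. Its dimension is $nr_S$.

**Lemma B.1.** *Let $T$ be a rational subspace with $J(p,t)T\subseteq T$ for all $(p,t)\in\mathcal W\times\mathbb R$. If some member of $T$ has a nonzero entry in the block of $S$, then $T\supseteq T_S$.*

*Proof. Step 1: the exponentials are free variables.* Regard the entries of $Z$ as functions of $(p,t)$, and let $\zeta_1,\dots,\zeta_k$ be a basis of the free abelian group they generate. Write $Z_{Cj}=\nu_{Cj}\cdot\zeta$ with $\nu_{Cj}\in\mathbb Z^k$. With $w=e^\zeta$ we have $e^{Z_{Cj}}=w^{\nu_{Cj}}$.

Apply Lemma A.1 to $(\zeta,w)$ in the fraction field of the analytic functions on $\mathcal W\times\mathbb R$, with $L=\mathbb R(p,t)$. Its hypothesis holds by Equation (B.1). Suppose $w^q$ is algebraic over $L$ for an integer vector $q$. By part (b) so is $q\cdot\zeta$, which is then constant by Liouville's theorem. The constant is zero because $Z=0$ at $p=0$, so $q=0$.

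By part (a), the $w_i$ are algebraically independent over $\mathbb R(p,t)$. Any rational identity that holds at $E=e^Z$ therefore holds at $E_{Cj}=w^{\nu_{Cj}}$ for an arbitrary positive vector $w$.

*Step 2: separating monomials.* Let $\rho$ be a nonconstant rational function without a pole at zero. Fix a channel $j$, and let the $x_C$ lie in a finite-dimensional real vector space. We claim that

$$\sum_Cx_C\,\rho(w^{\nu_{Cj}})=0\ \text{ for all }w>0\quad\Longrightarrow\quad\sum_{C:\,\nu_{Cj}=\nu}x_C=0\ \text{ for every }\nu. \tag{B.4}$$

At $(\Theta,U,b)=(0,0,\mathbf 1)$ every entry of $Z$ is one. The value $\ell$ of $\zeta$ there thus satisfies $\nu_{Cj}\cdot\ell=1$ for all $C$. Replacing each $w_i$ by $\lambda^{\ell_i}w_i$ multiplies every $w^{\nu_{Cj}}$ by $\lambda$.

Choose $s\ge1$ such that the $s$-th Taylor coefficient of $\rho$ at zero is nonzero. The coefficient of $\lambda^s$ gives $\sum_Cx_Cw^{s\nu_{Cj}}=0$. Distinct Laurent monomials are linearly independent, which proves (B.4).

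*Step 3: distinct colors have distinct exponents.* Fix $j$, and merge the colors $C,C'$ whenever $\nu_{Cj}=\nu_{C'j}$, that is, whenever $Z_{Cj}\equiv Z_{C'j}$. Setting $\Theta=0$ and varying $U$ shows that merged colors have the same label.

By Step 1 the identity $\widehat Z_{Cj}=\widehat Z_{C'j}$ holds with $w$ free. Its coefficient of $\Theta_{jj}$ in Equation (B.3) gives

$$\sum_{D}(\bar A_{CD}-\bar A_{C'D})\,\gamma(w^{\nu_{Dj}})=0.$$

By (B.4), the colors $C$ and $C'$ send the same total weight to every merged class. The merged partition, together with the colors of the empty coalition, is thus equitable and respects the labels. The colors form the coarsest such partition, so nothing was merged.

*Step 4: spreading along the graph.* Let $\alpha\in T$. The condition $J\alpha\in T$ is a system of rational identities, so $\widehat J\alpha\in T$ with $w$ free. Taking the coefficient of $\Theta_{ji}$ in Equation (B.3) gives

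$$\sum_C\Gamma(b_0,w^{\nu_{Cj}})\,\alpha_{Cj}\,\bar Ae_Ce_i^\top\in T.$$

Apply (B.4) in the quotient by $T$, using Step 3. Whenever $\alpha_{Cj}\ne0$, we obtain $\bar Ae_Ce_i^\top\in T$ for every channel $i$.

This new member of $T$ has a nonzero entry at each color $D$ with $\bar A_{DC}>0$, so the argument can be repeated at $D$. Since $A_S$ is connected, starting from one color of $S$ we reach all of them. For every $i$, the rational subspace $\{x\in\mathbb R^{m_S}:xe_i^\top\in T\}$ therefore contains the range of $A_S$, and so contains $\Lambda_S$. □

### B.3 The Exceptional Set

Let $\alpha_S\in T_S$ equal $A_S\mathbf 1h^\top$ on the block of $S$. Let $\pi_S$ list the sums of $\pi$ over the colors of $S$, padded with zeros outside that block. Define the analytic function

$$\delta_S(p,t)=\pi_S^\top\big(P(e^Z)\odot J\alpha_S+\Gamma(Z,e^Z)\odot\alpha_S\big)h.$$

At $p=(0,0,b_0\mathbf 1)$ it equals $\Gamma(b_0,e^{b_0})\,(\pi^\top A\mathbf 1)\,\|h\|_2^2$, which is nonzero because $A\mathbf 1$ is entrywise positive.

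Let $\mathcal N$ consist of the weights $p$ for which at least one of the following holds.

1. Some rational subspace is invariant under $J(p,t)$ for all $t$, but is not invariant on all of $\mathcal W\times\mathbb R$.
2. For some nonempty $S$, the function $\delta_S(p,\cdot)$ vanishes identically.
3. For some nonempty $S$, $(X(\mathbf 1_S)-X(0))U=0$.

There are countably many rational subspaces, and the standing assumption gives $X(\mathbf 1_S)\ne X(0)$ for $S\ne\varnothing$. So $\mathcal N$ lies in a countable union of zero sets of nonzero analytic functions on $\mathcal W$, and it is null.

### B.4 Proof of Theorem 1

Fix $p\notin\mathcal N$ and a state $L$. Apply Lemma A.1 to the entries of $Z$ and $E=e^Z$, now germs in $t$ alone, and call the resulting rational subspace $T(L)$.

Let $\alpha\in T(L)$, and let $\xi$ be the derivation from part (c). It annihilates the weights and $\Xi$. Applying it to Equation (B.1) and comparing with Equation (B.2) gives $\xi Z=J\alpha$. By part (b), $\xi(q\cdot Z)=0$ for every $q\perp T(L)$. Thus $J(p,t)\alpha\in T(L)$ on an interval of $t$, and by analyticity for all $t$.

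Since $p\notin\mathcal N$, the subspace $T(L)$ is invariant on all of $\mathcal W\times\mathbb R$, and Lemma B.1 applies. By its definition, $T(L)$ vanishes on the block of $S$ exactly when $S$ is solved over $L$. Hence

$$S\text{ is not solved over }L\quad\Longrightarrow\quad T(L)\supseteq T_S. \tag{B.5}$$

*Part (i).* If a nonempty $S$ were solved over $\mathbb R(t)$, both $Z_S$ and $e^{Z_S}$ would be algebraic. Then $Z_S$ would be constant, and so would $\Xi_S$ by Equation (3). This is excluded by the third condition defining $\mathcal N$.

*Part (ii).* The empty coalition has a constant equilibrium and is always solved. For each unsolved $S$, Equation (B.5) and Lemma A.1(c) give a derivation $\xi_S$ over $L$ with $\xi_SE=\alpha_S\odot E$. It annihilates $v_t(S')$ for $S'\ne S$, since that value is rational in $(t,E_{S'})$. It sends $v_t(S)$ to the germ of $\delta_S(p,\cdot)$, which is nonzero by analyticity. The differentials of the unsolved values are thus linearly independent, and (F1) applies.

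*Part (iii).* Let $\mathcal C$ be the set of coalitions solved over $L'$ but not over $L$. The space $T(L')$ lies in $T(L)$ and vanishes on the blocks in $\mathcal C$. By Equation (B.5),

$$T(L)\supseteq T(L')\oplus\bigoplus_{S\in\mathcal C}T_S.$$

Lemma A.1(a) now gives

$$\sum_{S\in\mathcal C}nr_S\le\operatorname{trdeg}(L(E)/L)-\operatorname{trdeg}(L'(E)/L')\le\operatorname{trdeg}(L'/L),$$

where the last step uses $L(E)\subseteq L'(E)$ and the additivity of transcendence degree. □

## C Programs and Their Limits

The real exponential field is o-minimal, meaning that each definable subset of $\mathbb R$ is a finite union of points and intervals (Wilkie, 1996). We use three standard consequences (van den Dries, 1998, Chapters 3, 6 and 7).

- A definable function of one variable has one-sided limits in $[-\infty,\infty]$.
- A definable family of nonempty sets has a definable choice function.
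- Finitely many definable sets and functions admit a cell decomposition that partitions each set and makes each function $C^1$ on every cell of its domain.

### C.1 Limits Commute with Differentiation

Fix $t_0$. A *wedge* is a region

$$\{(t,\varepsilon):\ t_0<t<t_1,\ 0<\varepsilon<\chi(t)\}$$

with $\chi$ positive, continuous and definable. Any two wedges contain a common wedge. By cell decomposition, a definable function on a wedge is $C^1$ and has constant sign on a smaller wedge. The germs of such functions along wedges therefore form an ordered field $\mathcal K\supseteq\mathcal H$, closed under $\partial_t$.

For $u\in\mathcal K$ put $\bar u(t)=\lim_{\varepsilon\downarrow0}u(t,\varepsilon)$. For $t$ close to $t_0$ this limit is always finite, always $+\infty$ or always $-\infty$. The germs with finite limit form a ring $\mathcal O$. The map $u\mapsto\bar u$ is a homomorphism from $\mathcal O$ to $\mathcal H$, and $u\in\mathcal O$ is a unit whenever $\bar u\ne0$.

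**Lemma C.1.** *If $u\in\mathcal O$, then $\partial_tu\in\mathcal O$ and $\overline{\partial_tu}=\bar u'$.*

*Proof.* Subtracting $\bar u$, we may assume $\bar u=0$. Suppose the limit of $\partial_tu$ is nonzero or infinite. After a possible change of sign, there is a wedge on which $u$ is $C^1$, has limit zero and satisfies $\partial_tu>a(t)$ for a positive continuous function $a$.

Take a nondegenerate compact interval $[t',t'']$ in the base of this wedge. On it $\chi$ has a positive minimum, so for all small $\varepsilon$,

$$u(t'',\varepsilon)-u(t',\varepsilon)\ge\int_{t'}^{t''}a(t)\,dt>0.$$

The left side tends to zero, a contradiction. □

### C.2 Proof of Theorem 2

By definable choice, select constants $c(\varepsilon)$ that attain error $\varepsilon$ on $I$. Then select, definably in $(t,\varepsilon)$, a branch and a run with these constants whose output is within $\varepsilon$ of $\psi(t)$. On some wedge the branch is constant, and its run defines germs $z^1,\dots,z^K$ with coordinates in $\mathcal K$.

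Let $\mathcal K_0\subset\mathcal K$ be the field of germs that depend only on $\varepsilon$. Put

$$F_0=\mathcal K_0(t),\qquad F_j=F_{j-1}\big(z^j,e^{z^j}\big).$$

Write $G_z$ and $G_E$ for the Jacobians of $G_j$ in its last two arguments. The definition of a run says that $G_z+G_E\operatorname{diag}(e^{z^j})$ is invertible, which has two consequences.

First, differentiating $G_j=0$ expresses $\partial_tz^j$ in $F_j$. By induction, each $F_j$ is closed under $\partial_t$.

Second, the matrix $(G_z\ \ G_E)$ has rank $k_j$. The $2k_j$ generators of $\Omega_{F_j/F_{j-1}}$ thus satisfy $k_j$ independent linear relations, and (F1) gives $\operatorname{trdeg}(F_j/F_{j-1})\le k_j$.

Now put $L_j=\{\bar u:u\in F_j\cap\mathcal O\}$. This is a subfield of $\mathcal H$, closed under differentiation by Lemma C.1. The output of the run has limit $\psi$, so $\psi\in L_K$.

Any $k_j+1$ elements of $F_j\cap\mathcal O$ satisfy a nonzero polynomial over $F_{j-1}$. Divide it by a coefficient of largest absolute value. All coefficients then lie in $\mathcal O$ and one equals $1$, so taking limits gives a nonzero relation over $L_{j-1}$. Hence $\operatorname{trdeg}(L_j/L_{j-1})\le k_j$.

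Finally, a nonzero element of $F_0$ has the form $a\,M_1(t)/M_2(t)$, where $a\in\mathcal K_0$ and the polynomials $M_1,M_2$ are normalized in the same way. Their limits are nonzero real polynomials. The element thus has a finite limit exactly when $a$ does, and that limit lies in $\mathbb R(t)$. So $L_0=\mathbb R(t)$. □

### C.3 Proof of Theorem 3

*Part (i).* Take the branch and the states given by Theorem 2, and apply Theorem 1 with $\mathcal F=\mathcal H$. Since $\psi\in L_K$, the sum of $\beta_Sv_t(S)$ over the coalitions not solved over $L_K$ is algebraic over $L_K$. By Theorem 1(ii), all these coefficients $\beta_S$ vanish. So every needed coalition is solved over $L_K$, and by Theorem 1(i) none is solved over $L_0$.

Put a needed coalition in $\mathcal C_j$ if $L_j$ is the first state over which it is solved. Theorem 1(iii) bounds the total size of $\mathcal C_j$ by $k_j$.

*Part (ii).* Compute the entries of each $\Xi_S$ and their exponentials by steps of size one. Let $B_S$ be an integer matrix whose columns form a basis of $\Lambda_S$, and let $B_S^\dagger$ be a left inverse. The range of $A_S$ lies in $\Lambda_S$, so Equation (3) is equivalent to $Z_S=\Xi_S+B_SY$ with

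$$Y=B_S^\dagger A_S\,\sigma(\Xi_S+B_SY)\,\Theta,\qquad Y\in\mathbb R^{r_S\times n}.$$

This system has $nr_S$ unknowns. Because $B_S$ has integer entries, it is rational in $Y$, $e^Y$ and the quantities already computed. It is also nonsingular. For a kernel vector $\dot Y$, the matrix $B_S\dot Y$ is fixed by the linearization of the contraction in Equation (3), so it vanishes, and hence $\dot Y=0$.

Solve the systems of the coalitions in $\mathcal C_j$ together, padded with trivial equations to size $k_j$. One last step of size one evaluates $\psi$, using the constant $v_t(\varnothing)$.

*Part (iii).* The set of $t$ at which some run of the branch returns $\psi(t)$ is definable. By part (i) it contains no interval, so it is finite. □
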